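\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\Stot}{S_{\rm tot}}
\newcommand{\Ssys}{S_{\rm sys}}

\begin{document}

\title{Minimal entropy production with a single tunable interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy produced in steering an overdamped system between two states is at least a squared Wasserstein distance divided by the duration. The protocols known to meet this bound between general states prescribe a force field on the whole configuration space. When the degrees of freedom are at different temperatures, that field is in general not conservative.

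We show that far less actuation suffices: one-body potentials of unrestricted shape and stiffness, and one coefficient, of unrestricted sign and size, that multiplies a fixed interaction. The interaction needs a bounded Hessian and mixed derivatives that are nonzero on dense sets along the edges of a connected graph. A chain of springs qualifies. The end states are smooth and positive, with Gaussian upper bounds and log-gradients of at most linear growth, and the terminal state is met up to an arbitrarily small relative entropy. Under these conditions the infimum of entropy production is exactly the Wasserstein bound, for equal or unequal temperatures. Moreover, the heats drawn from the baths can approach any values that this bound permits. One open-loop protocol achieves this for all smooth background forces, conservative or not, whose Lipschitz constant and value at the origin obey a given bound.

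For real-analytic interactions with bounded Hessian and no background force, the result holds if and only if the interaction does not split the system into independent parts.
\end{abstract}

\section{Introduction}

An experimenter can shape the landscape felt by one colloidal particle almost at will, but has little say in how particles feel one another. The form of an interaction is set by the material, and at best its strength can be turned up or down. Molecular machines are under a similar constraint, since each of their parts is coupled to only a few others. Yet the ultimate limits of finite-time thermodynamics are stated for a controller who can apply any force at any point of a many-body configuration space.

This paper asks how much of that authority is needed. We consider $n$ overdamped degrees of freedom, each with its own heat bath, driven by a potential of the form
\begin{equation}\label{eq:U}
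U(t,x)=\sum_{j=1}^n u_j(t,x_j)+g(t)V(x).
\end{equation}
The interaction $V$ is fixed, and the controller chooses the one-body potentials $u_j$ and the scalar $g$. We prove that, for a nondegenerate $V$ and regular end states, this controller can come arbitrarily close to the entropy production and the heats of any controller with full authority. No bound is imposed on the stiffness of the $u_j$ or on $g$, and the terminal state is matched in the limit.

The benchmark goes back to Aurell et al.\ \cite{aurell2011,aurell2012}, who identified minimal entropy production in one heat bath with optimal mass transport. Movilla Miangolarra, Taghvaei and Georgiou \cite{MTG} extended it to anisotropic temperatures, where the distance is weighted by the inverse temperatures and is attained by non-conservative forces. For distinct temperatures and potential forces, they showed that any coupling between degrees of freedom produces housekeeping entropy, and they attained the bound between product states. They left three questions open: the construction of general entropy-minimizing controls, robustness to uncertainty in the system and its environment, and the trade-off between work and entropy production. Their characterization of zero housekeeping suggests the form \eqref{eq:U}. One-body potentials are the controls that carry no such cost, so it is natural to ask how little has to be added to them.

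Limited actuation has been studied mostly for a single bath. There are optimal protocols for families with a few parameters \cite{zhong,abiuso}, two-body protocols for erasing many spins \cite{rolandi}, and a geometric theory of the cost of constraints in discrete systems, including symmetry conditions under which that cost vanishes \cite{sawchuk}. Kolchinsky and Wolpert \cite{KW} bound the dissipation from below when subsystems evolve independently. A strong harmonic trap with a fully adjustable stiffness matrix carries one narrow Gaussian almost optimally across a background landscape \cite{blaber}. For two baths, Zhao and Xu \cite{zhao} show that anharmonic potentials extract work in cycles too short for harmonic traps at constant entropy. To our knowledge, the Wasserstein bound has not been reached between general states with a prescribed interaction, even at a single temperature.

The paper is organized as follows. Section \ref{sec:systems} sets out the model, the assumptions and the lower bound. Section \ref{sec:config} solves a finite-dimensional problem. One-body traps can move finitely many points freely as long as the order of their projections on each axis is preserved, and we show that arbitrarily small displacements along $\nabla V$ remove this obstruction. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}: the attainable heats are exactly those allowed by the weighted Wasserstein bound, and the protocol can be chosen without knowing the background force. Section \ref{sec:limits} shows that the result fails if $V$ splits, and that it can fail if $g$ has a fixed sign or a fixed cap. Section \ref{sec:2D} specializes to two degrees of freedom and draws the consequence for work extraction.

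Several ingredients have precedents. The statement resembles the universality of any entangling two-body Hamiltonian combined with local unitaries \cite{dodd}, where no optimal cost is at stake. Control of finite ensembles of points is studied in \cite{agrachev}, and control of densities by cutting, compressing and moving pieces in \cite{ruiz}, both without noise. Reversible splitting and merging of wells comes from the thermodynamics of computation \cite{bennett}, and our error estimates use the relative entropy method \cite{yau}. What has to be shown here is that all of these operations can be performed with \eqref{eq:U}, in the presence of noise, at a vanishing additional cost.

\section{Thermodynamic Systems with Limited Actuation}\label{sec:systems}

We take the friction coefficient and the Boltzmann constant equal to one. For $n\ge2$ and $t\in[0,t_f]$, the system obeys
\begin{equation}\label{eq:sde}
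dX_t=\big(-\nabla U(t,X_t)+f(X_t)\big)dt+\sqrt{2T}\,dB_t,\qquad X_0\sim\rho_0,
\end{equation}
where $T={\rm diag}(T_1,\dots,T_n)$ has positive entries, equal or not. The background force $f$ is not under our control and need not be a gradient. It belongs to the set $\cF_K$ of smooth vector fields with $|f(0)|\le K$ and Lipschitz constant at most $K$.

A \emph{protocol} is a potential \eqref{eq:U} that is smooth apart from finitely many jumps in time, with $\partial_xu_j$ of at most linear growth, uniformly in $t$. The interaction, the initial state and the target $\rho_f$ satisfy the following.

\smallskip\noindent
{\bf Assumption A1:} $V$ is smooth with bounded Hessian. There is a connected graph on $\{1,\dots,n\}$ such that, for each of its edges $\{i,j\}$, $\partial_i\partial_jV\neq0$ on a dense subset of $\R^n$.

\smallskip\noindent
{\bf Assumption A2:} $\rho_0$ and $\rho_f$ are smooth positive probability densities, each satisfying $\rho(x)\le Ce^{-c|x|^2}$ and $|\nabla\log\rho(x)|\le C(1+|x|)$ for some $C,c>0$.

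\smallskip
For example, A1 holds for $\sum_j(x_{j+1}-x_j)^2$ and for $\sum_j\cos(x_{j+1}-x_j)$, and A2 holds for every finite mixture of nondegenerate Gaussians.

\subsection{Heat and entropy production}

The density $\rho(t)$ of $X_t$ satisfies
\[
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla U+f-T\nabla\log\rho .
\]
We use the following standard facts for locally Lipschitz drifts of linear growth and initial states as in A2. All moments are finite, the Fokker--Planck equation has a unique probability solution, and $\iint|\nabla\rho|^2/\rho<\infty$ \cite[Chs.\ 7, 9]{BKRS}. The entropy $\Ssys(\rho)=-\int\rho\log\rho$ is then absolutely continuous in time, with derivative $-\int\rho\, v\cdot\nabla\log\rho$ \cite[Ch.\ 10]{AGS}.

For a vector field $w$ and a time interval $I$, write
\[
|w|_{T^{-1}}^2=\sum_j\frac{w_j^2}{T_j},\qquad \|w\|_t^2=\int|w|_{T^{-1}}^2\rho(t)\,dx,\qquad\|w\|_I^2=\int_I\|w\|_t^2dt .
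\]
As in \cite{MTG}, the entropy production and the heat absorbed from bath $j$ are
\[
\Stot=\|v\|^2_{[0,t_f]},\qquad Q_j=\iint(\partial_jU-f_j)v_j\rho\,dx\,dt .
\]
The definition of $v$ gives
\begin{equation}\label{eq:split}
\frac{Q_j}{T_j}=L_j-S_j,\qquad L_j=-\iint\rho\,v_j\,\partial_j\log\rho,\qquad S_j=\iint\rho\,\frac{v_j^2}{T_j},
\end{equation}
where $\sum_jS_j=\Stot$ and $\sum_jL_j=\Ssys(\rho(t_f))-\Ssys(\rho_0)$.

\subsection{The second law in finite time}

Let $W^2(\mu,\mu')$ be the minimum of $\E|Y-X|^2_{T^{-1}}$ over couplings of $X\sim\mu$ and $Y\sim\mu'$. It is weakly lower semicontinuous. If $\mu$ has a density, the optimal coupling is unique, and it is the weak limit of the optimal couplings of any marginals converging in $W$ \cite[Chs.\ 6, 7]{AGS}. The Benamou--Brenier inequality \cite[Ch.\ 8]{AGS} reads
\begin{equation}\label{eq:BB}
W^2(\rho(t_0),\rho(t_1))\le(t_1-t_0)\|v\|^2_{[t_0,t_1]}.
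\end{equation}

For a positive function $\bar\rho$, not necessarily normalized, let $D(\rho\|\bar\rho)=\int\rho\log(\rho/\bar\rho)$. Jensen's inequality gives
\begin{equation}\label{eq:DV}
\int F\rho\le\frac1\vartheta\Big(D(\rho\|\bar\rho)+\log\int e^{\vartheta F}\bar\rho\Big),\qquad\vartheta>0 .
\end{equation}
Apply this to $\pm F$ with $\vartheta$ small. It shows that $D(\rho\|\rho_f)\to0$ implies $\int F\rho\to\int F\rho_f$ for every $F$ of at most quadratic growth. The choice $F=\log\rho_f$ gives $\Ssys(\rho)\to\Ssys(\rho_f)$.

For a given $f$, call $Q^*\in\R^n$ \emph{attainable} if $D(\rho(t_f)\|\rho_f)\to0$ and $(Q_1,\dots,Q_n)\to Q^*$ along a sequence of protocols. Put $\Delta\Ssys=\Ssys(\rho_f)-\Ssys(\rho_0)$. By \eqref{eq:split} and \eqref{eq:BB}, every attainable vector satisfies
\begin{equation}\label{eq:second}
\Delta\Ssys-\sum_j\frac{Q_j^*}{T_j}\ \ge\ \frac{W^2(\rho_0,\rho_f)}{t_f},
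\end{equation}
and the left side is the limit of $\Stot$. This is the bound of \cite{aurell2012,MTG}. Its derivation does not use the form \eqref{eq:U}, so it also binds a controller with full authority.

\subsection{Comparison with a reference path}

A \emph{reference path} is a positive function $\bar\rho(t,x)$ and a vector field $\bar v(t,x)$ such that $\log\bar\rho$, $\bar v$ and their first derivatives grow at most polynomially in $x$. Its two residuals are
\begin{equation}\label{eq:res}
r=-\nabla U+f-T\nabla\log\bar\rho-\bar v,\qquad e=\frac{\partial_t\bar\rho+\nabla\cdot(\bar\rho\bar v)}{\bar\rho}.
\end{equation}

\begin{lemma}\label{lem:compare}
With $w=T\nabla\log(\rho/\bar\rho)$,
\[
\frac d{dt}D(\rho\|\bar\rho)+\tfrac12\|v-\bar v\|_t^2+\tfrac12\|w\|_t^2=\tfrac12\|r\|_t^2-\int e\rho .
\]
\end{lemma}

\begin{proof}
The derivative equals $\int\rho\,v\cdot\nabla\log(\rho/\bar\rho)-\int\rho\,\partial_t\log\bar\rho$. Substitute $\partial_t\log\bar\rho=e-\nabla\cdot\bar v-\bar v\cdot\nabla\log\bar\rho$ and integrate by parts. The result is $\int\rho\,(v-\bar v)\cdot T^{-1}w-\int e\rho$. Now use $r=(v-\bar v)+w$.
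\end{proof}

We also compare path laws. Suppose that $\bar\rho$ is a probability density, $e=0$, and $\bar v+T\nabla\log\bar\rho$ is locally Lipschitz with linear growth. The diffusion with this drift and the noise of \eqref{eq:sde}, started from $\bar\rho(t_0)$, has marginals $\bar\rho(t)$. Denote its law by $\bar P$. The drift of \eqref{eq:sde} differs from it by $r$. By Girsanov's theorem \cite{KS}, the law of \eqref{eq:sde} up to a bounded stopping time $t_*$ has $\bar P$-density $(\rho/\bar\rho)(t_0,X_{t_0})\,\mathcal E$, where
\begin{equation}\label{eq:gir}
\bar\E\,\mathcal E^4\le\Big(\bar\E\exp\Big(14\int_{t_0}^{t_*}|r(t,X_t)|_{T^{-1}}^2dt\Big)\Big)^{1/2},
\end{equation}
provided the right side is finite. Indeed, $\mathcal E=e^{M-\langle M\rangle/2}$ with $\langle M\rangle=\frac12\int|r|^2_{T^{-1}}dt$, and \eqref{eq:gir} is the Cauchy--Schwarz inequality for $\mathcal E^4=e^{4M-16\langle M\rangle}e^{14\langle M\rangle}$.

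\section{Configurations of Traps and Their Rearrangement}\label{sec:config}

Our protocol breaks the state into finitely many narrow packets. This section plans the motion of their centers.

Let $\mathcal A$ be a finite set of labels with positive weights $p_a$. A \emph{configuration} is a family $\xi=(\xi^a)_{a\in\mathcal A}$ of points of $\R^n$. The distinct values among the numbers $\xi^a_j$ are the \emph{wells} on axis $j$, and an equality $\xi_j^a=\xi_j^b$ with $a\ne b$ is a \emph{tie}. A \emph{cluster} is a maximal set of labels located at one point. A configuration is \emph{spread} if no two clusters share a well.

The \emph{face} of $\xi$ is the set of configurations in which every difference $\xi^a_j-\xi^b_j$ has the same sign ($+$, $-$ or $0$) as in $\xi$. A face is convex, and within it the wells can be perturbed independently. The interaction enters through the map
\[
(G_\theta\xi)^a=\xi^a-\theta\,\nabla V(\xi^a).
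\]
Each coordinate difference of $G_\theta\xi$ is affine in $\theta$. Hence the face of $G_{\theta}\xi$ is the same for all small $\theta>0$, and its nonzero differences are at least a constant times $\theta$ in modulus. The same holds for $G_{-\theta}\xi$.

We allow two kinds of straight segments $[\xi,\xi']$.
\begin{itemize}
\item The segment is a \emph{slide} if, for some $\varsigma,\varsigma'\in\{-1,0,1\}$, the configurations $G_{\varsigma\theta}\xi$ and $G_{\varsigma'\theta}\xi'$ lie in the same face for all small $\theta>0$. A slide preserves the clusters, and its reverse is a slide.
\item The segment is a \emph{fork along $i$} if $\xi$ is spread, only the $i$-th coordinates change, and each changes by less than a third of the least distance between wells on axis $i$. The reverse of a fork is a \emph{merge}. In both cases the clusters of $\xi$ are called the \emph{parents}.
\end{itemize}

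\begin{lemma}\label{lem:spread}
Assume A1.
\begin{itemize}
\item[i)] Let $\{i,j\}$ be an edge, $\xi_i^a=\xi_i^b$ and $\xi_j^a\ne\xi_j^b$. An arbitrarily small perturbation of $\xi$ within its face achieves $\partial_iV(\xi^a)\neq\partial_iV(\xi^b)$.
\item[ii)] Every configuration is joined to a spread one by finitely many slides of arbitrarily small total length.
\end{itemize}
\end{lemma}

\begin{proof}
i) Perturbing the $n$ wells of $a$ moves $\xi^a$ over an open set, so we can arrange that $\partial_i\partial_jV(\xi^a)\ne0$. Moving only the well of $a$ on axis $j$ then changes $\partial_iV(\xi^a)$ and leaves $\xi^b$ in place.

ii) Suppose that $a$ and $b$ lie in different clusters and share a well. The axes on which they are tied form a nonempty proper subset of the graph, so some edge $\{i,j\}$ is as in i). Make the perturbation of i), which is a slide. For small $\theta_0>0$, the segment $[\xi,G_{\theta_0}\xi]$ is a slide with $\varsigma=1$ and $\varsigma'=0$. It breaks the tie $\xi_i^a=\xi_i^b$ and creates no new one. Repeat. The number of steps is at most the initial number of ties, and each step is as short as we wish.
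\end{proof}

We now specify the labels. Let $\Pi$ be a finitely supported probability on $\R^n\times\R^n$, and let $N_j,N_j'$ be positive integers for $j=2,\dots,n$. A label is $a=(z,y,k,k')$, where $(z,y)$ is in the support of $\Pi$, $1\le k_j\le N_j$ and $1\le k_j'\le N_j'$. Its weight is $p_a=\Pi(z,y)/\prod_jN_jN_j'$. We write $z^a$ and $y^a$ for its first two entries. The indices $k$ and $k'$ will serve to move heat between the baths.

\begin{prop}\label{prop:plan}
Assume A1 and let $\tau,\eta>0$. There is a piecewise linear path of duration $\tau$ from $(z^a)$ to $(y^a)$, made of slides, forks and merges, such that:
\begin{itemize}
\item[i)] $|\dot\xi_j^a|\le|y_j^a-z_j^a|/\tau+\eta$ for all $a$ and $j$;
\item[ii)] the forks and merges last at most $\eta$ in total;
\item[iii)] for each $j\ge2$ there is exactly one fork along $j$, which divides each parent into $N_j$ clusters of equal weight, and exactly one merge along $j$, which forms each parent from $N_j'$ clusters of equal weight.
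\end{itemize}
\end{prop}

\begin{proof}
Start from $(z^a)$. For $j=2,\dots,n$ in turn, spread the configuration by Lemma \ref{lem:spread} and fork along $j$ according to the value of $k_j$. Then spread, fork along $1$ into single labels, and spread once more. This chain has arbitrarily small length and ends at a configuration without ties. Build a second chain from $(y^a)$ in the same way, using $k'$. It will be run backwards.

Join the ends of the two chains by a straight segment. A difference $\xi_i^a-\xi_i^b$ takes nonzero values $d$ and $d'$ at the two ends, and can vanish only at the fraction $d/(d-d')$ of the segment. Two different ties can therefore occur together only if $d_1d_2'=d_2d_1'$. This is a nontrivial polynomial condition on the end points, because the two linear forms are not proportional. After one more short slide in each chain, the ties occur one at a time.

Consider a configuration on the segment with its single tie, on axis $i$. Lemma \ref{lem:spread}i) applies with any neighbor $j$ of $i$, and we replace the configuration by the perturbed one. Its face borders exactly two faces without ties, and $G_\theta$ and $G_{-\theta}$ send it into one each. Between consecutive ties the original segment lies in one face without ties, which borders both. So the perturbed polygon consists of slides.

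Give each chain a small time $\eta'\le\eta/2$ and give the middle part the time $\tau-2\eta'$, keeping the times at which the ties occur at constant speed. Then i) holds if we take first $\eta'$, next the lengths of the chains, and last the perturbations at the ties small enough.
\end{proof}

\section{Actuation via a Single Interaction}\label{sec:main}

\begin{thm}\label{thm:main}
Assume A1 and A2, let $t_f>0$, and let $Q^*\in\R^n$ satisfy \eqref{eq:second}. For every $K,\varepsilon>0$ there is a protocol \eqref{eq:U}, with $g=0$ outside a set of times of measure at most $\varepsilon$, such that for all $f\in\cF_K$,
\[
D(\rho(t_f)\|\rho_f)\le\varepsilon,\qquad\max_j|Q_j-Q_j^*|\le\varepsilon,\qquad\Big|\Stot-\Delta\Ssys+\sum_j\frac{Q_j^*}{T_j}\Big|\le\varepsilon .
\]
Consequently, for each such $f$ the attainable heats form exactly the half-space \eqref{eq:second}, and
\[
\lim_{\varepsilon\to0}\ \inf\big\{\Stot\ \big|\ D(\rho(t_f)\|\rho_f)\le\varepsilon\big\}=\frac{W^2(\rho_0,\rho_f)}{t_f},
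\]
where the infimum is over protocols \eqref{eq:U}.
\end{thm}

The proof occupies this section. The protocol has three stages. On ${\rm I}=[0,\delta]$ it gathers the state into packets of width $s$ on a grid of spacing $\ell$. On ${\rm II}=[\delta,t_f-\delta]$ it moves the packets according to Proposition \ref{prop:plan}. On ${\rm III}=[t_f-\delta,t_f]$ it dissolves them.

\subsection{Choice of parameters}

Let $(X,Y)$ be the optimal coupling of $\rho_0$ and $\rho_f$, and set
\[
\sigma_j=\frac{\E(Y_j-X_j)^2}{T_jt_f},\qquad R=\Delta\Ssys-\sum_j\frac{Q_j^*}{T_j}-\sum_j\sigma_j .
\]
Then $\sum_j\sigma_j=W^2(\rho_0,\rho_f)/t_f$ and $R\ge0$. For $j\ge2$, fix integers $N_j,N_j'$ with $\log(N_j/N_j')$ as close to $Q_j^*/T_j+\sigma_j$ as the tolerance $\varepsilon$ requires.

We let $s\to0$ first, then $\ell\to0$, and then $\delta\to0$. The notation $A\approx B$ means
\[
\lim_{\delta\to0}\limsup_{\ell\to0}\limsup_{s\to0}\sup_{f\in\cF_K}|A-B|=0 .
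\]
Constants $C,c>0$ are independent of $s,\ell,\delta$ and $f$. Constants $C_*,c_*>0$ may depend on $\ell$ and $\delta$, but not on $s$ or $f$. The symbol $o(1)$ refers to $s\to0$, and a quantity is \emph{negligible} if it is $O(s^k)$ for every $k$. Both are uniform in $f$. We shall prove that
\begin{equation}\label{eq:goal}
D(\rho(t_f)\|\rho_f)\approx0,\qquad S_1\approx\sigma_1+R,\qquad S_j\approx\sigma_j,\quad L_j\approx\log\frac{N_j}{N_j'}\quad(j\ge2).
\end{equation}
The first relation gives $\sum_jL_j\approx\Delta\Ssys$, which determines $L_1$. The estimates of the theorem then follow from \eqref{eq:split}.

Let $\varphi_j$ be the centered Gaussian density of variance $T_js^2$, and $\varphi(x)=\prod_j\varphi_j(x_j)$. Fix a centered Gaussian density $q$ on $\R$, wide enough that $h=\rho_0/q^{\otimes n}$ is bounded. For $x\in\R$, let $[x]$ be the nearest point of $\ell\mathbb Z\cap[-1/\ell,1/\ell]$, and let $\pi_\zeta$ be the $q$-probability that $[x]=\zeta$. Let $\Gamma$ be the $n$-fold product of this grid, and $\pi_z=\prod_j\pi_{z_j}$. Define the probability measures
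\[
\mu_0=\frac1Z\sum_{z\in\Gamma}h(z)\pi_z\,{\boldsymbol\delta}_z,\qquad\mu_f=\frac1{Z'}\sum_{y\in\Gamma}\ell^n\rho_f(y)\,{\boldsymbol\delta}_y .
\]
As $\ell\to0$, A2 gives $Z,Z'\to1$, and these measures converge weakly to $\rho_0$ and $\rho_f$. Their integrals of $e^{c|x|^2}$ stay bounded. Let $\Pi$ be an optimal coupling of $\mu_0$ and $\mu_f$, with the labels of Section \ref{sec:config}. By stability of optimal couplings,
\begin{equation}\label{eq:share}
\sum_ap_a(y_j^a-z_j^a)^2\to T_jt_f\sigma_j .
\end{equation}

\subsection{Gathering the state into packets}

Let $\Phi_j$ be the increasing map that pushes $q$ forward to $q_j^s=\sum_\zeta\pi_\zeta\varphi_j(\cdot-\zeta)$. Move each point $x\in\R$ to $\Phi_j(x)$ at constant speed during stage I. This defines densities $q_j(t,\cdot)$ and velocities $\bar v_j(t,\cdot)$ that satisfy the continuity equation. Apply the control
\begin{equation}\label{eq:onebody}
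g=0,\qquad\partial_xu_j=-T_j\,\partial_x\log q_j-\bar v_j .
\end{equation}

This control is admissible. The derivative $\Phi_j'(x)$ is the ratio of the hazard rates of $q$ at $x$ and of $q_j^s$ at $\Phi_j(x)$. By the Gaussian tail asymptotics it has a positive limit at $+\infty$, and likewise at $-\infty$. The interpolating maps are thus bi-Lipschitz, and $\Phi_j''/\Phi_j'=(\log q)'-\Phi_j'\,(\log q_j^s)'(\Phi_j)$ has linear growth. Hence so do $\bar v_j$ and $\partial_x\log q_j$.

Put $\bar q=\prod_jq_j$. The reference path $(\bar q,\bar v)$ has $e=0$ and $r=f$. Convexity along the interpolation gives $\int e^{c|x|^2}\bar q(t)\le C$. For small $\delta$, Jensen's inequality in time therefore yields
\[
\bar\E\exp\Big(14\int_0^\delta|f(X_t)|^2_{T^{-1}}dt\Big)\le\frac1\delta\int_0^\delta\bar\E\,e^{14\delta|f(X_t)|^2_{T^{-1}}}dt\le C .
\]
Since $h$ is bounded, \eqref{eq:gir} gives
\begin{equation}\label{eq:L2}
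\int\frac{\rho(t)^2}{\bar q(t)}\le C,\qquad t\in{\rm I}.
\end{equation}
By Cauchy--Schwarz, each moment of $\rho(t)$ is bounded by a constant, and
\[
\|\bar v\|_{\rm I}^2\le\frac C\delta\sum_j\Big(\int|\Phi_j(x)-x|^4q\,dx\Big)^{1/2}\le\frac C\delta\Big(s^4+\int|[x]-x|^4q\,dx\Big)^{1/2}\approx0 .
\]
The second inequality holds because the increasing map is optimal for every convex cost of the displacement.

Now apply Lemma \ref{lem:compare} to the reference path $(h\bar q,\bar v)$, which starts at $\rho_0$. Its residuals are $r=f-T\nabla\log h$ and $e=\bar v\cdot\nabla\log h$. Thus $\|r\|_{\rm I}^2\le C\delta$ and $\iint|e|\rho\le C\sqrt\delta\,\|\bar v\|_{\rm I}$. Also $D(\rho(\delta)\|h\bar q(\delta))\ge-\log\int h\bar q(\delta)\approx0$. Using $\|T\nabla\log h\|^2_{\rm I}\le C\delta$ once more, we obtain
\begin{equation}\label{eq:stageI}
D(\rho(\delta)\|h\bar q(\delta))\approx0,\qquad\|v\|_{\rm I}+\|\bar v\|_{\rm I}+\|T\nabla\log(\rho/\bar q)\|_{\rm I}\approx0 .
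\end{equation}

\subsection{Moving the packets}

During $[\delta,2\delta]$ we plan two slides of equal duration that translate the whole configuration $(z^a)$ forth and back along axis $1$ at speed $\sqrt{T_1R/\delta}$. Their only purpose is to dissipate the surplus $R$. During $[2\delta,t_f-\delta]$ we use Proposition \ref{prop:plan}, with $\tau=t_f-3\delta$ and $\eta=\ell^3$. This plan does not depend on $s$ or $f$, and all its points have norm at most $C/\ell$.

Set
\[
\lambda=\log(1/s),\qquad\theta=s\lambda^2 .
\]
Forks and merges are run as planned, with $g=0$. A slide $[\xi,\xi']$ with signs $\varsigma,\varsigma'$ is run in three pieces:
\begin{itemize}
\item a \emph{pulse} of duration $\sqrt s$, with the traps held at $\xi$, in which $g$ goes linearly from $0$ to $\varsigma\theta/s^2$;
\item a \emph{glide} with $g=0$, in which the traps move linearly from $G_{\varsigma\theta}\xi$ to $G_{\varsigma'\theta}\xi'$;
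\item a pulse of duration $\sqrt s$, with the traps held at $\xi'$, in which $g$ goes linearly from $\varsigma'\theta/s^2$ to $0$.
\end{itemize}
The coupling is thus on for a total time of at most $C_*\sqrt s$. From now on $\xi^a(t)$ denotes the trap positions just described, and $\dot\xi^a$ their velocity within a piece. The one-body forces are
\begin{equation}\label{eq:traps}
-\partial_xu_j=\sum_a\omega_j^a\Big(\dot\xi_j^a-\frac{x_j-\xi_j^a}{s^2}\Big),\qquad\omega_j^a=\frac{p_a\varphi_j(x_j-\xi_j^a)}{\sum_bp_b\varphi_j(x_j-\xi_j^b)} .
\end{equation}
They have linear growth and do not involve $f$.

The reference path does involve $f$. Choose a smooth function $\chi(t)\in[0,1]$, independent of $s$, that is supported in the interiors of the slides and equals one outside a set of measure $2\eta$. For small $s$ it vanishes during the pulses. Define
\begin{gather*}
m^a=\xi^a-s^2g\,\nabla V(\xi^a)+s^2\chi f(\xi^a),\\
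\bar\rho=\sum_ap_a\varphi(x-m^a),\qquad\omega^a=\frac{p_a\varphi(x-m^a)}{\bar\rho},\qquad\bar v=\sum_a\omega^a\dot m^a .
\end{gather*}
The jumps of $\xi^a$ and $g$ cancel, so $m^a$ is continuous. Its velocity is $o(1)$ in a pulse, and elsewhere it is the planned velocity up to $o(1)$. We have $e=0$ and
\begin{equation}\label{eq:rII}
r_j=\sum_a\omega_j^a\Big(\dot\xi_j^a+\frac{\xi_j^a}{s^2}\Big)-\sum_a\omega^a\Big(\dot m_j^a+\frac{m_j^a}{s^2}\Big)-g\,\partial_jV(x)+f_j(x).
\end{equation}

Let $\cT$ be the set of $(t,x)$ with $t\in{\rm II}$ and $|x-m^a(t)|\le2s\lambda$ for some $a$. Call a function \emph{tame} if it is bounded by $C_*s^{-k}(1+|x|)^k$ for a fixed $k$. The residual $r$ is tame. On each piece, so are the weights, $\bar v$, the logarithms of the Gaussian mixtures, and the first derivatives of these.

\begin{lemma}\label{lem:tube}
The integral of a tame function against $\rho(t)$ over the complement of $\cT$ is negligible, uniformly in $t\in{\rm II}$. Moreover, $\|r\|_{\rm II}\approx0$.
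\end{lemma}

\begin{proof}
\emph{The residual on $\cT$.} Let $|x-m^a|\le2s\lambda$. In a glide, distinct wells are at least $c_*s\lambda^2$ apart, because both ends of the glide lie in one face. In a pulse, distinct wells are at least $c_*$ apart, while $|x-\xi^a|\le C_*\theta$. In both cases $\omega^b\le C_*e^{-c_*\lambda^4}$ unless $b$ is in the cluster of $a$, and the same bound holds for $\omega_j^b$ unless $b$ shares the well of $a$ on axis $j$. Labels that share a well share it throughout the piece. Up to a negligible term, \eqref{eq:rII} therefore becomes
\[
r=\dot\xi^a-\dot m^a+g\big(\nabla V(\xi^a)-\nabla V(x)\big)+f(x)-\chi f(\xi^a).
\]
In a glide this gives $|r|\le(1-\chi)|f(\xi^a)|+o(1)$. In a pulse it gives $|r|\le C_*(1+\theta^2/s^2)\le C_*\lambda^4$.

In a fork or merge along $i$ we have $m=\xi$, and distinct parents stay at least $c_*$ apart on every axis. So $\omega^b$ and $\omega^b_j$ are negligible unless $b$ belongs to the parent of $a$. Within that parent all coordinates other than the $i$-th agree, and $\omega^b-\omega_i^b$ is negligible. Hence $r=f(x)$ up to a negligible term. Summing over the pieces,
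\begin{equation}\label{eq:rtube}
\int_{\rm II}\ \sup_{x:(t,x)\in\cT}|r|^2\,dt\le C\eta\ell^{-2}+C_*\lambda^8\sqrt s+o(1)=C\ell+o(1).
\end{equation}

\emph{Exit of the reference diffusion.} Let $\phi:\R^n\to[0,1]$ be smooth, zero on the unit ball, and one outside the ball of radius two. Put $\psi=\prod_a\phi((x-m^a)/(s\lambda))$. Then $\psi=1$ off $\cT$, and $\psi=0$ within distance $s\lambda$ of the centers $m^a$. The $\bar\rho(t)$-probability of being farther than $s\lambda$ from every center is at most $Ce^{-c\lambda^2}$. If $\bar{\mathcal L}$ is the generator under $\bar P$, then $|(\partial_t+\bar{\mathcal L})\psi|\le C_*s^{-3}$. Dynkin's formula, stopped at the exit from $\cT$, gives
\[
\bar P(\text{exit})\le C_*s^{-3}e^{-c\lambda^2},
\]
where starting outside $\cT$ counts as an exit. This is negligible.

\emph{Exit of the true diffusion.} Since $\bar\rho(\delta)=\mu_0*\varphi\ge c_*\bar q(\delta)$, \eqref{eq:L2} bounds $\rho(\delta)/\bar\rho(\delta)$ in $L^2(\bar\rho(\delta))$ by $C_*$. Apply \eqref{eq:gir} up to the exit time, using \eqref{eq:rtube}. By H\"older's inequality, the true probability of exit is at most $C_*\bar P(\text{exit})^{1/4}$, which is negligible.

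\emph{Moments.} By \eqref{eq:traps} and $|g|\le\lambda^2/s$, the true drift differs from $-x/s^2$ by at most $C_*s^{-2}+C\lambda^2|x|/s$. For each $k$ and small $s$, It\^o's formula gives $\frac d{dt}\E|X_t|^{2k}\le s^{-2}(C_*-\E|X_t|^{2k})$. Every moment is therefore bounded uniformly in $s$. The first claim now follows from Cauchy--Schwarz, and the second from the first and \eqref{eq:rtube}.
\end{proof}

At time $\delta$, the function $\log(h\bar q/\bar\rho)$ is tame and equals $\log Z+o(1)$ on $\cT$. So \eqref{eq:stageI} gives $D(\rho(\delta)\|\bar\rho(\delta))\approx0$. Lemmas \ref{lem:compare} and \ref{lem:tube} then give
\begin{equation}\label{eq:stageII}
\sup_{t\in{\rm II}}D(\rho(t)\|\bar\rho(t))\approx0,\qquad\|v-\bar v\|_{\rm II}+\|T\nabla\log(\rho/\bar\rho)\|_{\rm II}\approx0 .
\end{equation}
The error inherited from stage I is not amplified, however many segments the plan has.

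\subsection{Dissolving the packets}

The function $\ell\sum_{k\in\mathbb Z}\varphi_j(x-k\ell)$ is positive and $\ell$-periodic, with mean one. Let $F_j$ be its primitive with $F_j(0)=0$. Then $F_j$ pushes it forward to the constant density $1$, and $F_j(x)-x$ is periodic and at most $\ell$ in modulus. Move each point $x$ to $F_j(x)$ at constant speed during stage III. This defines smooth periodic functions $q_j(t,\cdot)>0$ of mean one, with $q_j(t_f,\cdot)=1$, and periodic velocities with $|\bar v_j|\le\ell/\delta$. We again apply \eqref{eq:onebody} and write $\bar q=\prod_jq_j$.

Take $(\rho_f\bar q,\bar v)$ as the reference path. At time $t_f-\delta$ we have $\bar\rho=\mu_f*\varphi$ and $\bar q\ge\ell^n\sum_{y\in\Gamma}\varphi(\cdot-y)$. Hence the tame function $\log(\bar\rho/(\rho_f\bar q))$ is at most $-\log Z'+o(1)$ on $\cT$. By \eqref{eq:stageII}, the positive part $D_+$ of $D(\rho\|\rho_f\bar q)$ satisfies $D_+\approx0$ at that time.

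The integral of $\bar q$ over each grid cell is $\ell^n$, so A2 gives $\int e^{c|x|^2}\rho_f\bar q\le C$. By \eqref{eq:DV}, $\int|x|^2\rho\le C(1+D_+)$. The residuals are $r=f-T\nabla\log\rho_f$ and $e=\bar v\cdot\nabla\log\rho_f$. For $\ell\le\delta$, the right side in Lemma \ref{lem:compare} is thus at most $C(1+D_+)$. Gronwall's inequality bounds $D_+$ on III, so this right side integrates to at most $C\delta$. At $t_f$ the reference is $\rho_f$, and the relative entropy is nonnegative. Since $\|\bar v\|_{\rm III}^2\le C\ell^2/\delta$ and $\|T\nabla\log\rho_f\|^2_{\rm III}\le C\delta$, we conclude that
\begin{equation}\label{eq:stageIII}
D(\rho(t_f)\|\rho_f)\approx0,\qquad\|v\|_{\rm III}+\|\bar v\|_{\rm III}+\|T\nabla\log(\rho/\bar q)\|_{\rm III}\approx0 .
\end{equation}
This proves the first relation in \eqref{eq:goal}.

\subsection{The entropy production}

By \eqref{eq:stageI} and \eqref{eq:stageIII}, stages I and III contribute nothing to $S_j$ in the limit. By \eqref{eq:stageII}, we may replace $v$ by $\bar v$ in stage II. The interval $[\delta,2\delta]$ then contributes $R$ to $S_1$ and zero to the other $S_j$.

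On $J=[2\delta,t_f-\delta]$ and for small $s$, we have $|\dot m_j^a|\le B_j^a:=|y_j^a-z_j^a|/\tau+2\eta$. The Gaussian moments of $\mu_0$ and $\mu_f$ are bounded, so Jensen's inequality gives, for $0<\vartheta\le c$,
\[
\int e^{\vartheta\bar v_j^2}\bar\rho\le\sum_ap_ae^{\vartheta(B_j^a)^2}\le1+\vartheta\sum_ap_a(B_j^a)^2+C\vartheta^2 .
\]
By \eqref{eq:DV},
\[
\int\bar v_j^2\rho\le\sum_ap_a(B_j^a)^2+C\vartheta+\frac{D(\rho\|\bar\rho)}\vartheta .
\]
Use \eqref{eq:share} and \eqref{eq:stageII}, and then let $\vartheta\to0$. The contribution of $J$ to $S_j$ has upper limit at most $\sigma_j$.

On the other hand, \eqref{eq:stageII} and Pinsker's inequality show that the states at the ends of $J$ converge weakly to $\rho_0$ and $\rho_f$. By \eqref{eq:BB}, the sum over $j$ of these contributions has lower limit at least $\sum_j\sigma_j$. Each therefore converges to $\sigma_j$. This proves the relations for $S_j$ in \eqref{eq:goal}.

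\subsection{The heat drawn from each bath}

Fix $j\ge2$. In this subsection $\bar\rho$ stands for $\bar q$ during stages I and III, where we set $\Theta=-\log q_j(t,x_j)$. On each piece of stage II, $\bar\rho$ is a mixture of product densities,
\[
\bar\rho=\sum_Ap_A\prod_iq_i^A(t,x_i).
\]
Here $A$ runs over the clusters in a pulse or glide, and over the parents in a fork or merge. On such a piece we set
\[
\Theta=-\sum_A\omega^A\log q_j^A,\qquad\omega^A=\sum_{a\in A}\omega^a .
\]
With ${\bf e}_j$ the $j$-th unit vector, define
\[
\alpha=\nabla\Theta+(\partial_j\log\bar\rho)\,{\bf e}_j,\qquad\alpha'=\partial_t\Theta-\partial_j\bar v_j-\bar v_j\,\partial_j\log\bar\rho .
\]
Differentiating $\int\Theta\rho$ and integrating $\partial_j\bar v_j$ by parts gives
\begin{equation}\label{eq:Lj}
-\int\rho\,v_j\,\partial_j\log\rho=\frac d{dt}\int\Theta\rho-\int\rho\,(v_j-\bar v_j)\,\partial_j\log\frac\rho{\bar\rho}-\int\rho\,(\alpha'+\alpha\cdot v).
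\end{equation}

The time integral of the second term on the right is $\approx0$, by Cauchy--Schwarz and \eqref{eq:stageI}, \eqref{eq:stageII}, \eqref{eq:stageIII}. For a single product density whose factors obey their own continuity equations, $\alpha$ and $\alpha'$ vanish. This covers stages I and III. In stage II they are tame. They are negligible on $\cT$, where all but one of the weights $\omega^A$ are negligible together with their derivatives. Since $\|v\|_{\rm II}$ is bounded, Lemma \ref{lem:tube} shows that the third term contributes negligibly.

So $L_j$ is, in the limit, the total change of $\int\Theta\rho$ minus its jumps between pieces. We have $\Theta=-\log q(x_j)$ at $t=0$ and $\Theta=0$ at $t=t_f$. On either side of a junction, and for $|x-m^a|\le2s\lambda$,
\[
\Theta=-\log\varphi_j(x_j-m_j^a)+\kappa+o(1).
\]
The offset $\kappa$ is zero except in four places:
\begin{itemize}
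\item $\kappa=-\log\pi_{[x_j]}$ at the end of stage I;
\item $\kappa=\log N_j$ at the end of the fork along $j$;
\item $\kappa=\log N_j'$ at the start of the merge along $j$;
\item $\kappa=-\log\ell$ at the start of stage III.
\end{itemize}
The middle two use Proposition \ref{prop:plan}iii). The complement of $\cT$ contributes negligibly to the jumps. Therefore
\[
L_j\approx\log\frac{N_j}{N_j'}+\int\rho_0\log q(x_j)\,dx-\int\rho(\delta)\log\frac{\pi_{[x_j]}}\ell\,dx .
\]
As $\ell\to0$, $\log(\pi_{[x]}/\ell)$ converges to $\log q(x)$ locally uniformly, and its modulus is at most $C(1+x^2)$. The state $\rho(\delta)$ has bounded fourth moments, and it converges weakly to $\rho_0$ by \eqref{eq:BB} and \eqref{eq:stageI}. The two integrals thus cancel in the limit. This proves \eqref{eq:goal}, and with it the estimates of Theorem \ref{thm:main}. The last assertions of the theorem follow from these and \eqref{eq:second}. \hfill$\blacksquare$

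\begin{remark}
For distinct temperatures, holding a correlated state \emph{fixed} with a potential produces entropy at a positive rate \cite[Lemma 1]{MTG}. Theorem \ref{thm:main} is consistent with this, since the protocol does not hold the state fixed. It converts the state into a mixture of well-separated product states, each of which can be held at almost no cost, and converts it back at the end. $\Box$
\end{remark}

\section{Further Restrictions on the Actuation}\label{sec:limits}

Theorem \ref{thm:main} uses an interaction that connects all degrees of freedom, and a coefficient that takes both signs and large values. None of the three requirements can simply be dropped. Call $\rho_f$ \emph{reachable} if $D(\rho(t_f)\|\rho_f)$ can be made arbitrarily small. Let $\mathcal I(\rho)$ denote the relative entropy of $\rho$ with respect to the product of its marginals.

\begin{prop}\label{prop:limits}
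Let $f=0$, let $V$ be smooth with bounded Hessian, and let A2 hold with $\rho_0$ a product state.
\begin{itemize}
\item[i)] Suppose that $V$ splits, that is, it is a sum of two functions of complementary nonempty groups of variables. Then the two groups are independent in every reachable state. A real-analytic $V$ either splits or satisfies A1.
\item[ii)] If $\partial_i\partial_jV\le0$ for all $i\ne j$ and only $g\ge0$ is allowed, then all covariances of a reachable state are nonnegative.
\item[iii)] If only $|g|\le\bar g$ is allowed, then along any sequence of protocols with $D(\rho(t_f)\|\rho_f)\to0$,
\[
\liminf\Stot\ge\frac{\mathcal I(\rho_f)}{C\bar g^2t_f^2}-\frac1{t_f},
\]
where $C$ depends only on $T$, $V$ and $\rho_0$. For a non-product target and small $t_f$, this exceeds $W^2(\rho_0,\rho_f)/t_f$.
\end{itemize}
\end{prop}

\begin{proof}
i) The two groups solve independent equations with independent initial data, and independence passes to the limit. This is the modular situation of \cite{KW}. For analytic $V$, join $i$ and $j$ when $\partial_i\partial_jV\not\equiv0$, in which case this derivative is nonzero on a dense set. If the graph is connected, A1 holds. Otherwise all mixed derivatives between two groups $x'$ and $x''$ vanish, and $V(x',x'')=V(x',0)+V(0,x'')-V(0,0)$.

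ii) Suppose first that the forces are globally Lipschitz. For a small time step, the Euler scheme for \eqref{eq:sde} is a nondecreasing function of the independent initial coordinates and Brownian increments. Its law is therefore associated: bounded continuous nondecreasing functions have nonnegative covariance \cite{EPW}. Association is preserved by weak limits. We let the step tend to zero, remove a truncation of the $\partial_xu_j$ outside a large interval, and pass to the target.

iii) With the same $u_j$ and with $g=0$, the state remains a product. Among product measures, the product of the marginals minimizes the relative entropy. Girsanov's theorem and data processing thus give
\[
\mathcal I(\rho(t_f))\le\frac14\int_0^{t_f}g^2\|\nabla V\|_t^2\,dt .
\]
By \eqref{eq:BB}, $\int|x|^2\rho(t)\le C(1+t_f\Stot)$. The right side is therefore at most $C\bar g^2t_f(1+t_f\Stot)$. Finally, $\mathcal I$ is weakly lower semicontinuous.
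\end{proof}

Combining i) with Theorem \ref{thm:main} gives a dichotomy for real-analytic $V$ with bounded Hessian and $f=0$. If $V$ splits, some targets cannot be reached at any cost. If it does not, every pair of states satisfying A2 is connected, in the limit, at the cost available to a controller with full authority.

\section{A Two-Dimensional Case}\label{sec:2D}

Take $n=2$, $T_1>T_2$, $f=0$ and $V=x_1x_2$. This is the Brownian gyrator studied in \cite{MTG}, with the same bilinear coupling. The only difference is that the two one-body potentials may be anharmonic.

The role of a pulse is easy to see here. Consider two packets that share a well on the first axis and have heights $\xi_2^a\ne\xi_2^b$. During a pulse their abscissae differ by $-s^2g(\xi_2^a-\xi_2^b)$, so reversing $g$ exchanges their order. For a harmonic trap of stiffness $s^{-2}$ on both axes, the steady entropy production rate is
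\[
\frac{(T_1-T_2)^2}{2T_1T_2}\,s^2g^2 .
\]
Separating the packets by $\lambda^2$ widths requires $|g|\sim\lambda^2/s$, for which this rate is only of order $\lambda^4$. The pulse lasts $\sqrt s$, which is long compared with the relaxation time $s^2$ and short enough for the leak to vanish.

The forks act as a Carnot engine. A fork into $N$ equal parts along the hot axis absorbs heat $T_1\log N$. Slides rearrange the parts so that they differ along the cold axis, and a merge there releases $T_2\log N$. To define work, we switch from a fixed potential $U_*$ of the form \eqref{eq:U} at $t=0$ and back to it at $t=t_f$. By the first law, the work delivered is $Q_1+Q_2-\int U_*(\rho(t_f)-\rho_0)$.

\begin{prop}\label{prop:carnot}
In this setting, let $\rho_0$ satisfy A2 and let $t_f,\mathcal W,\varepsilon>0$. There is a protocol with $D(\rho(t_f)\|\rho_0)\le\varepsilon$ and $\Stot\le\varepsilon$ that delivers work within $\varepsilon$ of $\mathcal W$, at an efficiency within $\varepsilon$ of $1-T_2/T_1$.
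\end{prop}

\begin{proof}
Apply Theorem \ref{thm:main} with $\rho_f=\rho_0$ and $Q^*=\frac{\mathcal W}{T_1-T_2}(T_1,-T_2)$. Both sides of \eqref{eq:second} are zero. The energy difference tends to zero because $U_*$ has at most quadratic growth.
\end{proof}

The problem raised in \cite{MTG}, of maximizing the work of a cycle under a bound on its entropy production, therefore has an infinite value for every positive bound, if stiffness is unrestricted and the cycle need only close up to an arbitrarily small relative entropy. Fast relaxation is known to reconcile Carnot efficiency with finite power when the baths are applied alternately \cite{miura}. Here both baths act at all times.

\section{Conclusions}

Under A1 and A2, one-body potentials and one tunable interaction reach the limits that hold for arbitrary forces. The weighted Wasserstein bound is the infimum of entropy production, it is the only constraint on the heats, and it is approached without knowledge of the background force. This addresses the three questions left in \cite{MTG}, in the regime of unrestricted stiffness and approximate terminal matching. The robustness concerns forces only, since the protocol does use the temperatures and the initial state.

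The price is paid in resolution. The traps become arbitrarily stiff, their number grows rapidly with $n$, and the overdamped model itself eventually ceases to describe a physical particle. We have not estimated the rate of convergence, nor shown that the terminal state can be met exactly. Any positive lower bound on the extra dissipation caused by locality in this model must therefore involve a further resource, such as the stiffness, the number of wells or the coupling strength. Proposition \ref{prop:limits}iii) is one such bound, and finding sharp ones remains open.

\end{document}
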